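\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Yc}{\widetilde Y^{\mathrm{corr}}}

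\title{\textbf{Clean Labels at the Semiparametric Efficiency Bound}\\
\vspace{0.25em}
\large Distribution-Free Label Recovery from
Censored, Delayed, and Corrupted Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fraud labels are filtered by authorization, reporting, and delay,
and those that survive may be wrong. Sequential doubly robust
scores correct these impairments in expectation. We show that
they can be corrected in distribution. From the impaired records
we generate binary labels whose joint law with the features is
asymptotically indistinguishable, in total variation, from a
clean random audit. Every downstream procedure then behaves as it
would on clean data.

We find the exact size of the audit that can be recovered. Let
$f(x)$ be the fraud probability and $v(x)$ the conditional
variance of the efficient score. In a nonparametric model the
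threshold is a fraction $f(x)(1-f(x))/v(x)$ of the transactions
with features $x$. In a linear model it is the corresponding
matrix inequality. The result holds on arbitrary feature spaces,
with up to $n/\mathrm{polylog}(n)$ basis functions for $n$
transactions, and this range is optimal up to the power of the
logarithm. The procedure is sequentially robust and runs in
polynomial time.

The main obstacle is that the law of the scores is unknown and
need not be estimable. We remove it with a theorem of independent
interest. In a linear model with polylogarithmically small
leverages, one randomization turns independent bounded responses,
with arbitrary unknown laws and variances at most one, into a
Gaussian observation of the coefficients. Its covariance is
$1+o(1)$ times the Gauss--Markov covariance, and the total
variation error is smaller than every power of $n$.
\end{abstract}

\section{Introduction}
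\label{sec:intro}

\subsection{From corrected estimates to clean labels}

Dhama \cite{dhama} models fraud labels as the output of three
selection gates and a corruption channel. That paper constructs a
sequential triply robust (STR) score, regresses it on transaction
features, and passes the fitted values to downstream models. The
goal is modular: repair the labels once, and then train any model
on them.

The available guarantees are narrower than this goal. They give
efficiency for the overall fraud rate and consistency for the
fitted regression. They do not allow an analyst to treat the
output as clean data. The scores are not binary, and labels drawn
from a fitted regression carry its estimation error. Suppose, for
instance, that there is a single segment with fraud rate $f$,
estimated with variance $v/n$. The mean of $cn$ labels drawn from
the estimate has variance about $f(1-f)/(cn)+v/n$. Clean labels
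give only the first term, so standard confidence intervals
undercover for every fixed $c>0$.

We ask whether impaired records can be turned into a data set
that has the \emph{law} of clean data, and how large that data
set can be.

\subsection{The price of a clean label}

Let $f(x)$ be the fraud probability at features $x$, and let
$v(x)$ be the conditional variance of the efficient score. Define
\begin{equation}
\label{eq:kappa}
\kappa(x)=\frac{f(x)(1-f(x))}{v(x)}.
\end{equation}
We prove that clean labels can be generated for a fraction
$(1-\epsilon)\kappa(x)$ of the transactions at $x$, for all $x$
simultaneously. In a nonparametric model no procedure can exceed
$\kappa$ on a set of positive probability. The four impairments
can therefore be exchanged for a single known erasure gate, with
an arbitrarily small loss of information about $f$.

\begin{example}[Twelve transactions per clean label]
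\label{ex:price}
Consider a segment with no auxiliary signals, observation
probability $q$, and corruption rates
$\varepsilon_{10},\varepsilon_{01}$. Put
$\rho=1-\varepsilon_{10}-\varepsilon_{01}$ and
$\tilde f=\varepsilon_{01}+\rho f$. Then
\[
v=\frac{\tilde f(1-\tilde f)}{q\rho^2},
\qquad
\kappa=q\rho^2\,\frac{f(1-f)}{\tilde f(1-\tilde f)}.
\]
For $f=0.01$, $q=0.85\times0.70$, and
$\varepsilon_{10}=\varepsilon_{01}=0.05$, we get
$\kappa\approx0.086$. The product $q\rho^2$ alone would suggest
$0.48$. The expanded efficiency bound in \cite{dhama} has
$f(1-f)$ in place of $\tilde f(1-\tilde f)$ and so misses the
last factor, which is small when fraud is rare.
\end{example}

\subsection{Main idea}

We first convert the scores into a Gaussian vector, and then
convert the Gaussian vector into labels. The first step cannot
rely on a central limit theorem. The dimension may be far above
$\sqrt n$, and each score has its own unknown distribution.

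Both steps use the fact that a Gaussian with covariance $\Sigma$
can absorb a small perturbation $\zeta xx^\top$ of either sign.
We replace each observation by a random pair, consisting of a
mean shift $\xi$ and a \emph{signed} variance correction $\zeta$.
Rare pairs with large $\xi$ and negative $\zeta$ can set all
higher moments, up to a logarithmic order, to any prescribed
values. They use almost no variance in doing so. This erases
everything about an observation's law except its mean, without
losing efficiency.

\subsection{Contributions}

\paragraph{1. Distribution-free Gaussianization.}
A linear model with unknown, heterogeneous, bounded errors can be
converted into the Gaussian linear model with essentially the
same variance bound (Theorem~\ref{thm:gauss}).

\paragraph{2. Recovery at the efficiency bound.}
Combining this with a sequential label sampler
(Theorem~\ref{thm:decode}), we recover any clean audit whose
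information lies strictly below the semiparametric information of
the impaired data (Theorem~\ref{thm:main}).

\paragraph{3. Matching limits.}
The information threshold is exact
(Theorem~\ref{thm:converse}). The permitted dimension is optimal
up to the power of a logarithm
(Proposition~\ref{prop:dimension}).

\subsection{Roadmap}

Section~\ref{sec:related} reviews earlier work, and
Section~\ref{sec:model} sets up the problem.
Section~\ref{sec:pairs} constructs the signed corrections.
Sections~\ref{sec:gauss} and~\ref{sec:decode} give the two
conversions. Section~\ref{sec:main} proves the recovery theorem
and its converses. Sections~\ref{sec:discussion}
and~\ref{sec:conclusion} discuss the scope and conclude.

\section{Related Work}
\label{sec:related}

\paragraph{Robust scores and imputation.}
Our observation model and score come from \cite{dhama}, which
combines augmented inverse weighting \cite{robins} with the noise
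correction of \cite{natarajan}. Regression of such scores on
features is analyzed in \cite{kennedy}. The information matrix in
our threshold has the form of Chamberlain's bound for conditional
moment models \cite{chamberlain}. Imputation can be doubly robust
and efficient for a specified estimand \cite{handing}, but it can
also invalidate an analysis that the imputer did not anticipate
\cite{meng}. Our guarantee concerns the whole law of the released
data.

\paragraph{Comparison of experiments.}
Our error criterion is that of Le Cam's deficiency \cite{lecam}.
Gaussian regression is asymptotically equivalent to white noise
\cite{brownlow}, including for multivariate random designs
\cite{reiss}, and Carter \cite{carter} treats unknown variances.
Grama and Nussbaum \cite{grama} obtain Gaussian approximations
for univariate regression in a specified exponential family.
Theirs is the closest classical result, since it covers binary
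responses and identifies Fisher information as the relevant
scale. In these works the response law is specified up to smooth
parameter functions. Here only its mean is modeled, and one
randomization must work for all laws with that mean.

\paragraph{Amplification and reductions.}
Axelrod et al.\ \cite{axelrod} enlarge a sample while preserving
its law in total variation. Rejection kernels convert single
observations between specified models \cite{mawu,brennan}. Lou,
Bresler, and Pananjady \cite{lou} do this for continuous location
families by approximating a signed kernel. We also use a signed
object, but the sign is carried by a covariance increment. All
our mixing weights are positive, and the increments are pooled
across observations.

\paragraph{Tools.}
We use several established ideas. These are Lindeberg's
replacement argument, Hermite polynomials as unbiased estimators
of powers \cite{cailow}, moment comparison and quadrature for
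Gaussian mixtures \cite{cailow,wuyang}, Gaussian data splitting
\cite{leiner}, and matrix concentration \cite{tropp}.

\section{Problem Formulation}
\label{sec:model}

\subsection{The observation process}

Transactions $t=1,\ldots,n$ are i.i.d.\ from a law $P$, which may
depend on $n$. Each has a latent fraud state $Y^*\in\{0,1\}$, a
noisy label $\widetilde Y\in\{0,1\}$, and nested histories
$H_0,H_1,H_2$. These hold the information available before
authorization, after authorization, and after reporting. The
features $X$ released to downstream users are a function of
$H_0$. The histories may take values in arbitrary standard Borel
spaces.

The gates $A,R,M$ indicate authorization, reporting, and
maturity. Given $(H_2,Y^*,\widetilde Y)$ and passage of the
earlier gates, they open with probabilities $e(H_0)$, $r(H_1)$,
and $p(H_2)$. This is sequential ignorability. Write
\[
(O_0,O_1,O_2,O_3)=(1,A,AR,ARM),\qquad
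(q_0,q_1,q_2,q_3)=(1,e,er,erp).
\]
The record $Z$ contains the $O_i$, each $H_i$ for which $O_i=1$,
and $\widetilde Y$ if $O_3=1$.

Given $H_2$ and $Y^*$, a true $1$ is flipped with known
probability $\varepsilon_{10}(H_2)$, and a true $0$ with known
probability $\varepsilon_{01}(H_2)$. Put
$\rho=1-\varepsilon_{10}-\varepsilon_{01}$ and
\[
\Yc=\frac{\widetilde Y-\varepsilon_{01}}{\rho},\qquad
\mu_i=\E[Y^*\mid H_i],\qquad
f(x)=\E[Y^*\mid X=x].
\]
The increments
\[
\Delta_0=\mu_0-f,\quad \Delta_1=\mu_1-\mu_0,\quad
\Delta_2=\mu_2-\mu_1,\quad \Delta_3=\Yc-\mu_2
\]
are martingale differences. The STR score and its conditional
variance are
\begin{equation}
\label{eq:score}
\phi=\mu_0+\sum_{i=1}^3\frac{O_i\Delta_i}{q_i},
\qquad
v(x)=\Var(\phi\mid X=x)
=\sum_{i=0}^3\E\Big[\frac{\Delta_i^2}{q_i}\Bigm|X=x\Big].
\end{equation}
Since $v\ge\Var(\Yc\mid X)\ge f(1-f)$, we have $\kappa\le1$.

\subsection{The recovery target}

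\begin{definition}[Clean audit]
Let $c$ be a known function of $X$ with values in $[0,1]$. The
\emph{clean audit with coverage $c$} consists of $n$ independent
copies of $(X,S,SY^*)$, where $S\sim\Ber(c(X))$ given $(X,Y^*)$.
\end{definition}

For constant $c$, the labeled part of the audit is an ordinary
i.i.d.\ clean sample of size about $cn$.

\begin{definition}[Recovery error]
A \emph{recovery procedure} is a randomized map from
$Z_1,\ldots,Z_n$ to $n$ such triples. It is \emph{in place} if it
keeps $X_1,\ldots,X_n$. Its \emph{error} is the total variation
distance between the law of its output and the law of the clean
audit.
\end{definition}

\subsection{Assumptions}

\begin{assumption}[Positivity]
\label{ass:pos}
For a constant $a>0$, we have $e,r,p,\rho\ge a$ and
$a\le\mu_2\le1-a$.
\end{assumption}

\begin{assumption}[Basis for the fraud probability]
\label{ass:basis}
There is a known map $\psi=\psi_n$ from features to $\R^D$, with
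$\E[\psi\psi^\top]$ invertible, and an unknown
$\beta\in\R^D$ such that
\[
\sup_x\psi(x)^\top\E[\psi\psi^\top]^{-1}\psi(x)
\le\frac{n}{(\log n)^{65}},
\qquad
n\,\E\big[(f(X)-\psi(X)^\top\beta)^2\big]\to0 .
\]
We write $\cG_n$ for the span of the coordinates of $\psi$.
\end{assumption}

\begin{example}[Admissible models]
\label{ex:models}
The assumption holds for a completely arbitrary table of fraud
rates, provided each segment has probability at least
$(\log n)^{65}/n$. It also holds for $s$-H\"older $f$ on
$[0,1]^d$ with $s>d/2$ and a design density bounded above and
below. For this, use piecewise polynomials on about
$n/(\log n)^{66}$ cubes. For additive $f$ the same construction,
applied to each coordinate, needs only $s>1/2$ in any fixed
dimension.
\end{example}

A pilot sample, consisting of the first $n_0$ transactions, is
used to estimate the propensities and regressions. The estimates
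take values in $[a,1]$ and $[0,1]$ respectively. Let
$\widehat\phi$ be the resulting score. With the pilot held fixed,
let $b(x)=\E[\widehat\phi\mid X=x]-f(x)$.

\begin{assumption}[Nuisance estimates]
\label{ass:pilot}
We have $n\|b\|_{L^2(P)}^2\to0$ in probability. There is a
deterministic function $\bar v$, bounded away from zero and
infinity uniformly in $n$, and a positive pilot estimate
$\widehat v$, such that, uniformly in $x$,
\[
\Var(\widehat\phi\mid X=x)\le\bar v(x)+o_p(1),
\qquad
\widehat v(x)=\bar v(x)+o_p(1).
\]
The \emph{efficient case} is $\bar v=v$.
\end{assumption}

\begin{remark}[Sequential robustness]
\label{rem:robust}
Subtracting $Y^*$ from $\widehat\phi$ and collecting terms gives
\[
b(X)=\E\Big[
\Big(1-\frac e{\widehat e}\Big)(\widehat\mu_0-\mu_0)
+\frac e{\widehat e}\Big(1-\frac r{\widehat r}\Big)
(\widehat\mu_1-\mu_1)
+\frac{er}{\widehat e\,\widehat r}
\Big(1-\frac p{\widehat p}\Big)(\widehat\mu_2-\mu_2)
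\Bigm|X\Big].
\]
The bias condition therefore holds if, at each gate, the product
of the two $L^4$ errors is $o_p(n^{-1/2})$. If the nuisance and
variance estimates are also uniformly consistent, at any rate,
we are in the efficient case.

If the propensities are known, then $b=0$ for any regression
estimates, and $\bar v$ may be any known bound on the variance.
Nothing about the law of the histories then needs to be
estimable.
\end{remark}

\section{Signed Variance Corrections}
\label{sec:pairs}

\subsection{Conventions}

Throughout, $k=\lceil\log n\rceil$ and $n$ is sufficiently large.
A quantity is \emph{negligible} if it is $O(n^{-C})$ for every
$C$, with a bound depending only on the fixed constants in the
statement. Examples are $k^{-k/2}$ and $\exp(-k^2/6)$. The letter
$C$ denotes a constant that may change between occurrences.

We use two consequences of the matrix Hoeffding and Bernstein
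inequalities \cite[Theorems 1.3 and 1.4]{tropp}. If
$y_t\in\R^D$ are fixed and $\zeta_t$ are independent with
$|\zeta_t|\le K^2$, then
\begin{equation}
\label{eq:hoeffding}
\Prob\Big(\Big\|\sum_t(\zeta_t-\E\zeta_t)y_ty_t^\top\Big\|\ge u\Big)
\le2D\exp\Big(-\frac{u^2}
{32K^4\max_t|y_t|^2\,\|\sum_ty_ty_t^\top\|}\Big).
\end{equation}
If $T_t$ are independent positive semidefinite $D\times D$
matrices with $\|T_t\|\le\ell$ and $\sum_t\E T_t\preceq I$, then
for $0<u\le1$,
\begin{equation}
\label{eq:bernstein}
\Prob\Big(\Big\|\sum_t(T_t-\E T_t)\Big\|\ge u\Big)
\le2D\exp\big(-u^2/(3\ell)\big).
\end{equation}

The Hermite polynomials are defined by
$\exp(x\omega-\omega^2/2)=\sum_j\He_j(x)\omega^j/j!$. They are
orthogonal under $\cN(0,1)$, with squared norms $j!$. The identity
$\He_j(x)=\E(x+iN)^j$ for standard normal $N$ gives
$|\He_j(x)|\le(|x|+\sqrt j)^j$.

\begin{definition}[Bounded pairs]
A pair $(\xi,\zeta)\in\R^2$ is \emph{$K$-bounded} if $|\xi|\le K$
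and $|\zeta|\le K^2$. Its coefficients $Q_j$ are defined by
\[
\exp(\xi\omega+\zeta\omega^2/2)
=\sum_{j\ge0}Q_j(\xi,\zeta)\,\omega^j .
\]
\end{definition}

For a $K$-bounded pair, Cauchy's estimate on
$|\omega|=\sqrt j/K$ gives
\begin{equation}
\label{eq:Qbound}
|Q_j(\xi,\zeta)|\le(5K)^j/\sqrt{j!}.
\end{equation}

\subsection{Prescribing moments at almost no cost}

A deterministic pair with $Q_1=\alpha_1$ and $Q_2=\alpha_2$ must
have $\zeta=2\alpha_2-\alpha_1^2$. The next lemma prescribes the
higher coefficients as well, while lowering the mean of $\zeta$
by an arbitrarily small amount.

\begin{lemma}[Moment prescription]
\label{lem:pair}
Let $\Lambda>0$, $0<\eta\le1$, and $|\alpha_j|\le\Lambda^j$ for
$1\le j\le k$. There is an explicit random pair $(\xi,\zeta)$,
with at most $k+2$ values, which is $K$-bounded for
$K=5000k^2\Lambda/\eta$ and satisfies
\[
\E Q_j(\xi,\zeta)=\alpha_j\quad(1\le j\le k),
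\qquad
\E\zeta=2\alpha_2-\alpha_1^2-\eta\Lambda^2 .
\]
\end{lemma}

\begin{proof}
Since $Q_j(\Lambda\xi,\Lambda^2\zeta)=\Lambda^jQ_j(\xi,\zeta)$, we
may take $\Lambda=1$. Put $s=2\alpha_2-\alpha_1^2$, so that
$|s|\le3$ and
\[
\Big(1+\sum_{j=1}^k\alpha_j\omega^j\Big)
\exp(-\alpha_1\omega-s\omega^2/2)
=1+\sum_{j\ge3}\beta_j\omega^j .
\]
The left side has modulus at most $5$ on $|\omega|=1/2$. Hence
$|\beta_j|\le5\cdot2^j$.

The Gauss--Hermite rule with $k+1$ nodes is a probability law on
$[-2\sqrt k,2\sqrt k]$ that agrees with $\cN(0,1)$ on polynomials
of degree at most $2k+1$. At its nodes,
$|\He_j|\le(3\sqrt k)^j$ for $j\le k$. Let $h=2160k^{3/2}/\eta$,
and let $V$ follow this law reweighted by
\[
1+\sum_{j=3}^k\frac{\beta_j}{\eta h^{j-2}}\He_j .
\]
The weight has mean one. It is nonnegative because the sum has
modulus at most
\[
\frac{5h^2}{\eta}\sum_{j\ge3}\Big(\frac{6\sqrt k}h\Big)^j
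\le\frac{2160k^{3/2}}{\eta h}=1 .
\]
By orthogonality, $\E\He_j(V)/j!$ is $0$ for $j=1,2$ and is
$\beta_j/(\eta h^{j-2})$ for $3\le j\le k$.

Take an independent $\chi\sim\Ber(\eta/h^2)$ and set
\[
\xi=\alpha_1+\chi hV,\qquad\zeta=s-\chi h^2 .
\]
The Hermite generating function gives
\[
\E\exp\{\chi(hV\omega-h^2\omega^2/2)\}
=1+\sum_{j=3}^k\beta_j\omega^j+O(\omega^{k+1}).
\]
Multiplying by $\exp(\alpha_1\omega+s\omega^2/2)$ yields the
required coefficients. Finally, $\E\zeta=s-\eta$,
$|\xi|\le1+2\sqrt k\,h\le K$, and $|\zeta|\le3+h^2\le K^2$.
\end{proof}

\subsection{From moments to total variation}

\begin{lemma}[Mixture comparison]
\label{lem:mix}
Let $\Sigma\succeq\tau^2I$ and $|y|\le\tau/(5kK)$. Let $\nu$ be a
positive measure of mass at most $2$ on $K$-bounded pairs, and
write
\[
\int\exp(\xi\omega+\zeta\omega^2/2)\,d\nu-1
=\sum_{j\ge0}c_j\omega^j .
\]
If $|c_j|\le\iota K^j$ for $0\le j\le k$, then for every $m$,
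\[
\Big\|\int\cN(m+\xi y,\Sigma+\zeta yy^\top)\,d\nu
-\cN(m,\Sigma)\Big\|_1\le2\iota+4k^{-k-1}.
\]
\end{lemma}

\begin{proof}
Put $\ell=|\Sigma^{-1/2}y|\le1/(5kK)$. After an affine change of
variables the measures differ in one coordinate only. There we
must compare $\int\cN(\ell\xi,1+\ell^2\zeta)\,d\nu$ with
$\cN(0,1)$.

Since $\ell^2|\zeta|\le1/2$, the density of the first measure
relative to the second is square integrable. The mean of $\He_j$
under $\cN(\ell\xi,1+\ell^2\zeta)$ is $j!\,\ell^jQ_j(\xi,\zeta)$.
The relative density is therefore $1+\sum_jc_j\ell^j\He_j$, and
the $L^1$ distance is at most $\sum_j|c_j|\ell^j\sqrt{j!}$. A
term with $j\le k$ is at most $\iota5^{-j}$. By
\eqref{eq:Qbound}, a term with $j>k$ is at most $2k^{-j}$.
\end{proof}

\section{From Pseudo-Outcomes to a Gaussian}
\label{sec:gauss}

\begin{theorem}[Distribution-free Gaussianization]
\label{thm:gauss}
Fix $B<\infty$. Let $x_1,\ldots,x_m\in\R^D$, $m\le n$, satisfy
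\[
\sum_tx_tx_t^\top=I,\qquad\max_t|x_t|^2\le k^{-64}.
\]
There is a randomized map from $\R^m$ to $\R^D$, depending only
on $n$ and the $x_t$, with the following property. Let
$U_1,\ldots,U_m$ be any independent random variables such that,
for some $\theta\in\R^D$,
\[
|U_t|\le B,\qquad\E U_t=x_t^\top\theta,\qquad\Var(U_t)\le1 .
\]
Then the law of the output is within negligible total variation
distance of $\cN(\theta,(1+5/k)I)$.
\end{theorem}

The proof starts from a Gaussian so noisy that it can be drawn
without data. Each block of observations then turns the current
Gaussian into a more precise one.

\begin{lemma}[One refinement]
\label{lem:refine}
In the setting of Theorem~\ref{thm:gauss}, let $J$ be a set of
indices with $G_J=\sum_{t\in J}x_tx_t^\top\succeq\gamma I$, where
$k^{-2}\le\gamma\le1$. Let $z\sim\cN(\theta,LI)$, $L\ge1$, be
independent of $(U_t)_{t\in J}$. From these inputs one can
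generate, with negligible error uniformly in $L$, a draw from
$\cN(\theta,L'I)$, where
\[
L'=(1+1/k)W,\qquad W=(1+4k^{-6}L)/\gamma .
\]
\end{lemma}

\begin{proof}
Write $m_t=x_t^\top\theta$, so $|m_t|\le B$. Put
$y_t=G_J^{-1}x_t$. Then
\[
\sum_{t\in J}m_ty_t=\theta,\qquad
\sum_{t\in J}y_ty_t^\top\preceq I/\gamma,\qquad
|y_t|^2\le k^{-64}/\gamma^2 .
\]

\paragraph{Step 1: Independent estimates of powers.}
Let $\mathbf X$ have rows $x_t^\top$, and let
$g\sim\cN(0,I_m)$ be independent of everything else. Since
$\mathbf X^\top\mathbf X=I$, the vector
\[
N=\mathbf Xz+\sqrt L\,(I-\mathbf X\mathbf X^\top)g
\]
has independent coordinates $N_t\sim\cN(m_t,L)$. Define
\[
\alpha_{t1}=U_t,\qquad
\alpha_{tj}=\frac{L^{j/2}}{j!}\He_j(N_t/\sqrt L)\,
\mathbf 1\{|N_t|\le k\sqrt L\}\quad(2\le j\le k).
\]
With $\Lambda=2k\sqrt L$ we have $|\alpha_{tj}|\le\Lambda^j$.
Without the indicator, $\alpha_{tj}$ has mean $m_t^j/j!$ and
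$L^2$ norm at most $L^{j/2}(B+2\sqrt{2j})^j\le\Lambda^j$. The
indicator vanishes with probability at most $\exp(-k^2/3)$. By
Cauchy--Schwarz,
\begin{equation}
\label{eq:match}
|\E\alpha_{tj}-m_t^j/j!|\le\exp(-k^2/6)\,\Lambda^j
\qquad(1\le j\le k).
\end{equation}

\paragraph{Step 2: The randomization.}
For each $t\in J$, draw $(\xi_t,\zeta_t)$ from
Lemma~\ref{lem:pair} with these coefficients and $\eta=k^{-8}$.
Unconditionally, the pairs are independent. They are $K$-bounded
with $K=10^4k^{11}\sqrt L$, so that $K^2\le Ck^{28}\gamma W$.
Output a draw from
\begin{equation}
\label{eq:output}
\cN\Big(\sum_{t\in J}\xi_ty_t,\;
L'I+\sum_{t\in J}\zeta_ty_ty_t^\top\Big),
\end{equation}
or output zero if the matrix is not positive definite.

\paragraph{Step 3: The covariance stays positive.}
Lemma~\ref{lem:pair} and \eqref{eq:match} give
\[
\E\zeta_t\ge-\Var(U_t)-4k^{-6}L-2\Lambda^2\exp(-k^2/6)
\ge-\Big(1+\frac1{3k}\Big)\gamma W .
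\]
Put $\tau^2=W/(3k)$. For any fixed $J'\subseteq J$, the matrix
$L'I+\sum_{t\in J'}\zeta_ty_ty_t^\top$ thus has mean at least
$2\tau^2I$. Apply \eqref{eq:hoeffding} with $u=\tau^2$. The
magnitude of the exponent is at least
\[
\frac{\tau^4\gamma^3k^{64}}{32K^4}
\ge\frac{\gamma k^6}C\ge\frac{k^4}C .
\]
Also $D=\sum_t|x_t|^2\le n$. So the matrix is at least $\tau^2I$
except with negligible probability.

\paragraph{Step 4: Replacement.}
In \eqref{eq:output}, replace the pairs $(\xi_t,\zeta_t)$ by
$(m_t,0)$ one at a time. The final law is $\cN(\theta,L'I)$.

At the replacement of $t$, condition on the other pairs not yet
replaced. By Step~3 we may assume that the covariance formed from
them is at least $\tau^2I$. Apply Lemma~\ref{lem:mix} to the law
of the $2K$-bounded pair $(\xi_t-m_t,\zeta_t)$. The size
condition holds because
\[
(10kK)^2|y_t|^2/\tau^2\le Ck^{-33}/\gamma\le1 .
\]
The series in that lemma is
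\[
\exp(-m_t\omega)\sum_j
\big(\E Q_j(\xi_t,\zeta_t)-m_t^j/j!\big)\omega^j .
\]
By \eqref{eq:match} and $|m_t|\le\Lambda$, its coefficients
satisfy $|c_j|\le3\exp(-k^2/6)\Lambda^j$ for $j\le k$. Each of the
at most $n$ replacements therefore has negligible cost.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Assign the indices independently to blocks $J_1,\ldots,J_{k+1}$,
with probability $2k^{-2}$ for each of the first $k$ blocks. By
\eqref{eq:bernstein} with $u=k^{-2}$, except with negligible
probability,
\[
G_{J_i}\succeq k^{-2}I\quad(i\le k),\qquad
G_{J_{k+1}}\succeq(1-3/k)I .
\]
Fix such a partition.

Draw $z_0\sim\cN(0,L_0I)$ with $L_0=k^k$. Since
$|\theta|^2=\sum_t(\E U_t)^2\le nB^2$, its law is within the
negligible distance $B\sqrt n\,k^{-k/2}$ of $\cN(\theta,L_0I)$.
Apply Lemma~\ref{lem:refine} to the blocks in order. Each input
is independent of the current block, so the errors add.

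For $i\le k$, the variances satisfy
$1\le L_i\le2k^2+8k^{-4}L_{i-1}$. Hence $L_k\le5k^2$, and
\[
L_{k+1}\le\frac{(1+1/k)(1+20k^{-4})}{1-3/k}\le1+\frac5k .
\]
Add independent Gaussian noise to make the variance exactly
$1+5/k$.
\end{proof}

\begin{remark}[A Gauss--Markov theorem for all losses]
Every procedure for the model $\cN(\theta,(1+5/k)I)$ now gives a
procedure for the distribution-free model. The two have the same
risk up to a negligible term, for every loss with values in
$[0,1]$. This covers nonlinear estimators, tests, and confidence
sets.
\end{remark}

\begin{remark}[Why normal approximation is not enough]
Take $D$ groups of $n/D$ observations with i.i.d.\ skewed errors.
Each standardized group mean has third cumulant of order
$\sqrt{D/n}$, even after adding Gaussian noise of constant
variance. The sum of their centered cubes has mean of order
$D^{3/2}/\sqrt n$ and standard deviation $O(\sqrt D)$. It detects
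non-normality once $D^2/n\to\infty$, which is the familiar barrier
for high-dimensional central limit theorems \cite{portnoy}.
Theorem~\ref{thm:gauss} applies to this design up to
$D=n/k^{64}$.
\end{remark}

\section{From a Gaussian to Labels}
\label{sec:decode}

We now extract labels one at a time. Each label changes the
precision of the remaining Gaussian by a random signed amount. On
average the precision falls by the Fisher information of that
label.

\begin{theorem}[Sequential label generation]
\label{thm:decode}
Fix $a,\epsilon\in(0,1)$. Let $w_1,\ldots,w_m\in\R^D$ with
$m,D\le n$ and $|w_j|^2\le k^{-64}$. There is a randomized map
from $\R^D$ to $\{0,1\}^m$, not depending on $\theta$, with the
following property. Suppose that
\[
\pi_j:=w_j^\top\theta\in[a,1-a]\quad\text{for all }j,
\qquad
\sum_j\frac{w_jw_j^\top}{\pi_j(1-\pi_j)}\preceq(1-\epsilon)I .
\]
On input $z\sim\cN(\theta,I)$, the output is within negligible
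total variation distance of $\bigotimes_j\Ber(\pi_j)$.
\end{theorem}

\begin{proof}
We first localize, and then run a chain whose state is a Gaussian
observation with known precision.

\paragraph{Step 1: Localization.}
For an independent $g\sim\cN(0,I)$, the vectors
$z_0=z+\sqrt{k-1}\,g$ and $z_1=z-g/\sqrt{k-1}$ are independent.
Their laws are $\cN(\theta,kI)$ and
$\cN(\theta,\frac k{k-1}I)$. Put
\[
\widehat\pi_j=w_j^\top z_0,\qquad
\vartheta=\theta-z_0,\qquad
\delta_j=w_j^\top\vartheta=\pi_j-\widehat\pi_j .
\]
The procedure returns zeros if some $\widehat\pi_j$ lies outside
$[a/2,1-a/2]$. Except with negligible probability,
$\max_j|\delta_j|\le k^{-30}$. Condition on such a $z_0$. The
initial state is
\[
\Omega=(1-1/k)I,\qquad
u=\Omega(z_1-z_0)\sim\cN(\Omega\vartheta,\Omega).
\]

\paragraph{Step 2: A reference law for each label.}
Define a law $\nu_j$ on triples $(Y,\xi,\zeta)$ as follows. Draw
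$Y\sim\Ber(\widehat\pi_j)$. Then draw the pair from
Lemma~\ref{lem:pair}, with $\Lambda=2/a$, $\eta=1/k$, and
\[
\alpha_1=s_j(Y):=\frac{Y-\widehat\pi_j}
{\widehat\pi_j(1-\widehat\pi_j)},
\qquad\alpha_2=\cdots=\alpha_k=0 .
\]
The pair is $K$-bounded with $K=10^4k^3/a$. By \eqref{eq:Qbound},
for complex $|\omega|\le1/(5kK)$,
\begin{equation}
\label{eq:linear}
\big|\E_{\nu_j}[\exp(\xi\omega+\zeta\omega^2/2)\mid Y]
-1-s_j(Y)\omega\big|\le2k^{-k-1}.
\end{equation}

For the analysis, define
$d\nu_j^*=\exp(\xi\delta_j+\zeta\delta_j^2/2)\,d\nu_j$, and let
$\bar\nu_j$ be its normalization. By \eqref{eq:linear}, $\nu_j^*$
gives masses $\pi_j$ and $1-\pi_j$ to $Y=1$ and $Y=0$, up to
negligible errors. Its density relative to $\nu_j$ is
$1+O(K|\delta_j|)$. Lemma~\ref{lem:pair} therefore gives,
uniformly in $j$,
\begin{equation}
\label{eq:cost}
\E_{\bar\nu_j}\zeta
=-\frac1{\widehat\pi_j(1-\widehat\pi_j)}-\frac4{a^2k}
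+O(K^3|\delta_j|)
=-\frac1{\pi_j(1-\pi_j)}+o(1).
\end{equation}

\paragraph{Step 3: The update.}
At step $j$, stop and return zeros unless
$\Omega\succeq(\epsilon/2)I$. For each triple in the support of
$\nu_j$, set
\[
\Omega'=\Omega+\zeta w_jw_j^\top,\qquad u'=u-\xi w_j .
\]
The matrix $\Omega'$ is positive definite because
$K^2|w_j|^2=o(1)$. Let $\mathsf n_\Omega$ denote the density of
$\cN(0,\Omega)$. Choose a triple with probability proportional to
\begin{equation}
\label{eq:choice}
\nu_j(Y,\xi,\zeta)\,\mathsf n_{\Omega'}(u').
\end{equation}
Release $Y$ as label $j$ and move to the state $(\Omega',u')$.
This rule does not use $\theta$.

\paragraph{Step 4: Accuracy of one update.}
Suppose that, given the earlier triples,
$u\sim\cN(\Omega\vartheta,\Omega)$. Compare the update with an
\emph{ideal} update. The ideal update draws the triple from
$\bar\nu_j$, draws $u'\sim\cN(\Omega'\vartheta,\Omega')$, and sets
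$u=u'+\xi w_j$. We have
\[
\xi\delta_j+\tfrac12\zeta\delta_j^2
+\vartheta^\top u'-\tfrac12\vartheta^\top\Omega'\vartheta
=\vartheta^\top u-\tfrac12\vartheta^\top\Omega\vartheta .
\]
So the ideal joint density of the triple and $u$ equals
\eqref{eq:choice} times a function of $u$ alone. The two updates
therefore have the same conditional law given $u$. Their distance
equals the distance between their laws of $u$.

Up to a normalizing factor that differs negligibly from one, the
ideal law of $u$ is
\[
\int\cN\big(\Omega\vartheta+(\xi+\zeta\delta_j)w_j,\;
\Omega+\zeta w_jw_j^\top\big)\,d\nu_j^* .
\]
The generating function of the pairs
$(\xi+\zeta\delta_j,\zeta)$ under $\nu_j^*$ is
\[
\E_{\nu_j}\exp\{\xi(\delta_j+\omega)
+\zeta(\delta_j+\omega)^2/2\}.
\]
Put $K'=10kK$. By \eqref{eq:linear} and $\E_{\nu_j}s_j(Y)=0$, this
function is within $2k^{-k-1}$ of $1$ on $|\omega|\le1/K'$.
Cauchy's estimate gives the coefficient condition of
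Lemma~\ref{lem:mix}, with bound $K'$ and $\iota=2k^{-k-1}$. The
pairs are $K'$-bounded, and the size condition holds with
$\tau^2=\epsilon/2$ because $K'=O(k^4)$. The two updates thus
differ negligibly.

\paragraph{Step 5: Composition.}
By induction, the actual and ideal chains can be coupled to agree
until they stop, except with negligible probability. In the ideal
chain the triples are independent with laws $\bar\nu_j$. By
\eqref{eq:cost} and the information hypothesis, every partial sum
\[
(1-1/k)I+\sum_{i\le j}\zeta_iw_iw_i^\top
\]
has mean at least $(\epsilon-o(1))I$. Since
$\sum_jw_jw_j^\top\preceq I$, \eqref{eq:hoeffding} shows that all
these matrices are at least $(\epsilon/2)I$, except with
negligible probability. The chain then does not stop early. By
Step~2, its labels are within negligible distance of
$\bigotimes_j\Ber(\pi_j)$.
\end{proof}

\section{Label Recovery at the Efficiency Bound}
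\label{sec:main}

\begin{definition}[Information ratio]
For a coverage $c$ and a variance function $\bar v$, let
\begin{equation}
\label{eq:ratio}
\lambda_n(c,\bar v)=\sup_{0\ne g\in\cG_n}
\frac{\E[c\,g^2/\{f(1-f)\}]}{\E[g^2/\bar v]} .
\end{equation}
\end{definition}

The numerator is the information in one audit record about a
change of $f$ in the direction $g$. When $\bar v=v$, the
denominator is the semiparametric information in one impaired
record.

\subsection{Algorithm summary}
\label{sec:algorithm}

Fix $\epsilon\in(0,1)$ and a pilot size $n_0\le\epsilon n/4$.
Write $\psi_t=\psi(X_t)$.
\begin{enumerate}
\item Fit the nuisance functions on the pilot. For $t>n_0$,
compute $U_t=\widehat\phi(Z_t)$ and
$\sigma_t^2=\widehat v(X_t)/(1-\epsilon/4)$. Put
$G=\sum_{t>n_0}\psi_t\psi_t^\top/\sigma_t^2$.
\item Apply Theorem~\ref{thm:gauss} to the responses
$U_t/\sigma_t$ and the vectors $x_t=G^{-1/2}\psi_t/\sigma_t$.
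Divide the output by $\sqrt{1+5/k}$.
\item Draw $S_j\sim\Ber(c(X_j))$ independently for all $j\le n$.
\item Apply Theorem~\ref{thm:decode}, with constants $a/2$ and
$\epsilon/3$, to the vectors $w_j=\sqrt{1+5/k}\,G^{-1/2}\psi_j$
for which $S_j=1$. Call the labels $\widehat Y_j$, and release
$(X_j,S_j,S_j\widehat Y_j)_{j\le n}$.
\end{enumerate}
If a step is undefined, all labels are set to zero. Apart from
nuisance fitting, the procedure needs only linear algebra,
Gaussian draws, and draws from explicit lists of $O(k)$ values. It
runs in polynomial time in real arithmetic.

\subsection{Achievability}

\begin{theorem}[Recovery of a clean audit]
\label{thm:main}
Under Assumptions~\ref{ass:pos}, \ref{ass:basis}, and
\ref{ass:pilot}, suppose that $\lambda_n(c,\bar v)\le1-\epsilon$
for all large $n$. Then the in-place procedure of
Section~\ref{sec:algorithm} has error tending to zero.
\end{theorem}

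\begin{proof}
Let $\cF$ be generated by the pilot, all features, and all $S_j$.
Given $\cF$, the scores $U_t$, $t>n_0$, are independent and
bounded by a constant. The estimates below hold on
$\cF$-measurable events of probability tending to one.

\paragraph{Step 1: The design.}
Put $\Sigma=\E[\psi\psi^\top/\bar v]$. The hypothesis says that
$\E[c\psi\psi^\top/\{f(1-f)\}]\preceq(1-\epsilon)\Sigma$.
Assumption~\ref{ass:basis} gives $D\le n$ and
$\psi^\top(n\Sigma)^{-1}\psi\le C(\log n)^{-65}$. Normalize by
$(n\Sigma)^{-1/2}$ and apply \eqref{eq:bernstein} with $u=1/k$.
Using $\widehat v=\bar v+o(1)$ and
$(1-\epsilon/4)^2>1-\epsilon/2$, we obtain
\begin{equation}
\label{eq:design}
G\succeq(1-\epsilon/2)\,n\Sigma,\qquad
\sum_j\frac{S_j\psi_j\psi_j^\top}{f(X_j)(1-f(X_j))}
\preceq(1-\epsilon+o(1))\,n\Sigma .
\end{equation}
In particular, all $|x_t|^2$ and $|w_j|^2$ are at most $k^{-64}$.

\paragraph{Step 2: Removing the bias.}
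Let $d_t=\E[U_t\mid\cF]-\psi_t^\top\beta$. Markov's inequality,
applied conditionally on the pilot, and
Assumptions~\ref{ass:basis} and~\ref{ass:pilot} give
\begin{equation}
\label{eq:small}
\sum_{t>n_0}d_t^2=o(1),\qquad
\sum_{j\le n}\big(f(X_j)-\psi_j^\top\beta\big)^2=o(1).
\end{equation}
Conditioning further on $H_2$ and the gates shows that
\[
\Var(U_t\mid\cF)
\ge\E[O_3\Var(\Yc\mid H_2)\mid X=X_t]\ge a^4(1-a).
\]
Tilt the conditional law of $U_t$ by the density
\[
1-d_t\,\frac{U_t-\E[U_t\mid\cF]}{\Var(U_t\mid\cF)} .
\]
This density is $1+o(1)$ uniformly. The tilted mean is exactly
$\psi_t^\top\beta$, and the tilted variance is at most
$\bar v(X_t)+o(1)\le\sigma_t^2$. The $\chi^2$ divergence of the
tilt is at most $Cd_t^2$. By \eqref{eq:small} and Pinsker's
inequality, tilting all the scores changes their joint law by
$o(1)$ in total variation. We may thus analyze the procedure
under the tilted law.

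\paragraph{Step 3: The two conversions.}
Theorem~\ref{thm:gauss} now applies with coefficient vector
$G^{1/2}\beta$. After rescaling, its output is negligibly far from
$\cN(\theta,I)$, where $\theta=G^{1/2}\beta/\sqrt{1+5/k}$.

We have $\pi_j=w_j^\top\theta=\psi_j^\top\beta$, which equals
$f(X_j)+o(1)$ uniformly by \eqref{eq:small}. By
\eqref{eq:design},
\[
\sum_{j:S_j=1}\frac{w_jw_j^\top}{\pi_j(1-\pi_j)}
\preceq\frac{1-\epsilon+o(1)}{1-\epsilon/2}\,I
\preceq(1-\epsilon/3)I .
\]
Theorem~\ref{thm:decode} therefore produces labels that are
negligibly far from $\bigotimes_{S_j=1}\Ber(\pi_j)$. By
\eqref{eq:small}, this law is within $o(1)$ of
$\bigotimes_{S_j=1}\Ber(f(X_j))$. That is the conditional law of
the audit labels given the features and the $S_j$. Averaging over
$\cF$ completes the proof.
\end{proof}

\subsection{The threshold is exact}

\begin{theorem}[Converse]
\label{thm:converse}
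Let $P$ satisfy Assumptions~\ref{ass:pos} and~\ref{ass:basis}, and
suppose that $\lambda_n(c,v)\ge1+\epsilon$ for a fixed
$\epsilon\in(0,1]$. For large $n$ there is a law $P'$ satisfying
the same assumptions with $a/2$ in place of $a$. It has the same
feature law, propensities, and corruption rates as $P$. Every
recovery procedure has error at least $\epsilon^2/800-o(1)$ under
one of $P$ and $P'$.
\end{theorem}

The procedure here may know both laws. It may therefore use the
true propensities and, by the construction below, uniformly
consistent regressions. The obstruction does not come from poor
nuisance estimates.

\begin{proof}
Choose $g\in\cG_n$ with $\E[g^2/v]=1$ and
$\E[cg^2/\{f(1-f)\}]\ge1+\epsilon$. Put $h=g/(v\sqrt n)$.
Assumption~\ref{ass:basis} gives $\sup|h|\to0$.

\paragraph{Step 1: A least favorable law.}
Set $H_{-1}=X$. For $i=0,1,2$, multiply the conditional law of
$H_i$ given $H_{i-1}$ by $1+h\Delta_i/q_i$. This is a valid
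density because $q_i$ is a function of $H_{i-1}$. Replace $\mu_2$
by
\[
\mu_2+h\,\Var(\Yc\mid H_2)/q_3+\varrho(X).
\]
For $i\le2$ we have
$\E[\Delta_i\mu_2/q_i\mid X]=\E[\Delta_i^2/q_i\mid X]$. By
\eqref{eq:score}, the new fraud probability is
$f+hv+O(h^2)+\varrho$. Choose $\varrho=O(h^2)$ so that it is
exactly $f+g/\sqrt n$. Keeping the gates and the corruption
channel unchanged defines $P'$. Since $g\in\cG_n$, the
approximation error in Assumption~\ref{ass:basis} is unchanged.

\paragraph{Step 2: Hellinger affinities.}
Given $H_2$, the variable $\Yc$ takes two values. Shifting its
mean by $s$ multiplies its law by
$1+s\Delta_3/\Var(\Yc\mid H_2)$. The likelihood ratio of one
observed record is therefore
\[
\prod_{i=0}^3\Big(1+\frac{hO_i\Delta_i}{q_i}\Big)+O(h^2)
=1+h(\phi-f)+O(h^2).
\]
Since $\E[h^2v]=1/n$, the Hellinger affinity between the two
observed samples tends to $\exp(-1/8)$.

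For one audit record the likelihood ratio is
$1+Sg(Y^*-f)/\{\sqrt n\,f(1-f)\}$. The affinity between the two
clean audits is thus at most $\exp(-(1+\epsilon)/8)+o(1)$.

\paragraph{Step 3: Data processing.}
A randomized map cannot decrease affinity. Moving each of two
laws by at most $\delta$ in total variation changes their affinity
by at most $2\sqrt{2\delta}$. If both errors are at most $\delta$,
it follows that
\[
2\sqrt{2\delta}
\ge\exp(-1/8)\big(1-\exp(-\epsilon/8)\big)-o(1)
\ge\epsilon/10-o(1).\qedhere
\]
\end{proof}

\begin{corollary}[The exchange rate]
\label{cor:rate}
Let $P$ and $c$ be fixed, and let
Assumptions~\ref{ass:pos}, \ref{ass:basis}, and~\ref{ass:pilot}
hold in the efficient case.
\begin{enumerate}[label=(\roman*)]
\item If $\operatorname{ess\,sup}c/\kappa\le1-\epsilon$, the
procedure of Section~\ref{sec:algorithm} has vanishing error. For
every downstream algorithm and every loss in $[0,1]$, the expected
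losses on recovered and on clean data differ by $o(1)$, uniformly
over algorithms and losses.
\item Suppose that every function in $L^2(P_X)$ is a limit of
functions $g_n\in\cG_n$, as in the H\"older model. If $c>\kappa$
with positive probability, no procedure has vanishing error under
both $P$ and the local alternatives of
Theorem~\ref{thm:converse}.
\end{enumerate}
\end{corollary}

\begin{proof}
The ratio in \eqref{eq:ratio} is an average of $c/\kappa$ with
weights $g^2/v$. Hence
$\lambda_n(c,v)\le\operatorname{ess\,sup}c/\kappa$, and (i)
follows from Theorem~\ref{thm:main}. For (ii), choose
$\epsilon'\in(0,1]$ so that $\{c/\kappa>1+2\epsilon'\}$ has
positive probability. Approximating its indicator from $\cG_n$
gives $\lambda_n(c,v)\ge1+\epsilon'$ for large $n$. Now apply
Theorem~\ref{thm:converse}.
\end{proof}

\begin{remark}[Almost no information is lost]
At coverage $(1-\epsilon)\kappa$, the audit retains a fraction
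$1-\epsilon$ of the information in every direction $g$. Its
nonparametric efficiency bound for $\E[Y^*]$ is
$\Var(f(X))+\E[v(X)]/(1-\epsilon)$. As $\epsilon\to0$ this becomes
the STR bound $\Var(\phi)$.
\end{remark}

\subsection{The dimension limit}

\begin{proposition}[Segments of logarithmic size]
\label{prop:dimension}
Let $X$ be uniform on $D=\lceil2n/\log n\rceil$ segments, and let
$f(x)=1/2+\sigma_x/4$ with unknown $\sigma\in\{-1,1\}^D$. Suppose
that all gates are open and
$\varepsilon_{10}=\varepsilon_{01}=(1-\rho)/2$ for a fixed
$\rho\in(0,1)$. For every constant coverage $c>0$, the worst-case
error of every in-place procedure tends to one.
\end{proposition}

\begin{proof}
Call a transaction isolated if no other transaction shares its
segment. The expected number of isolated transactions is
$n(1-1/D)^{n-1}=(1+o(1))\sqrt n$. Two given transactions are both
isolated with probability $(1-1/D)(1-2/D)^{n-2}$. By Chebyshev's
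inequality the count is $(1+o_p(1))\sqrt n$.

Let $N$ be the number of isolated transactions that receive a
label $Y_j$ in the output. Let $T$ be the average of
$(2Y_j-1)\sigma_{X_j}$ over them. In a clean audit these terms are
conditionally independent with mean $1/2$. So the event
\[
\{N\ge n^{1/4},\ T\ge(1+\rho)/4\}
\]
has probability tending to one, uniformly in $\sigma$.

Now draw $\sigma$ uniformly and run any in-place procedure. Given
its input and output, the signs of the isolated segments are
independent with means $\pm\rho/2$. Thus $T$ has conditional mean
at most $\rho/2$ and conditional variance at most $1/N$. The
probability of the same event, averaged over $\sigma$, tends to
zero. Some $\sigma$ therefore has error $1-o(1)$.
\end{proof}

In this example $\kappa$ is a positive constant, so the
information condition holds for small $c$. The leverage
restriction in Assumption~\ref{ass:basis} can therefore be relaxed
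by at most a power of $\log n$.

\section{Discussion}
\label{sec:discussion}

\subsection{What the recovered labels guarantee}

The recovered labels have the joint law with $X$ that true labels
would have. They do not reveal whether a particular transaction
was fraudulent. The guarantee covers any analysis of the released
triples. It does not cover an analysis that joins them back to
the original records, or that combines several releases as if they
were independent.

The result assumes sequential ignorability and known corruption
rates. Our nuisance condition is also somewhat stronger than the
one needed to estimate a single mean. It controls the conditional
bias in $L^2$, and it requires a variance bound that holds
uniformly in $x$.

\subsection{Future work}

The theorems are asymptotic. We have not optimized the logarithmic
exponents, and the present constants give no useful guarantee at
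realistic sample sizes. The correct power of the logarithm is
open, as is the boundary case $\lambda_n\to1$. It is also open
what replaces $\kappa$ when the corruption rates must be learned
from a small validation sample.

\section{Conclusion}
\label{sec:conclusion}

Censored, delayed, and corrupted fraud records can be converted
into labels that are asymptotically indistinguishable from a clean
audit. This remains true when the fraud model has nearly as many
parameters as there are transactions, and when the law of the
corrected scores is unknown. The conditional variance of the
efficient score sets the price exactly. In a nonparametric model,
one clean label at features $x$ costs $v(x)/\{f(x)(1-f(x))\}$
transactions.

\end{document}
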